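# Exact step-size conditions for the damped projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui, Su and Wang proved strong convergence of the cyclic damped projection method for split common fixed point problems when the normalized step-sizes $\tau_n=\lambda_n\|A\|^2$ stay in a compact subset of $(0,2)$. We determine how far this restriction can be relaxed. Keep their assumptions on the damping $\alpha_n$ and the relaxation $\beta_n\in(0,1]$. Suppose that $\tau_n$ is bounded and bounded away from zero, and that $(\tau_n,\beta_n)$ does not cluster at $(2,1)$. We give an explicit condition that is necessary and sufficient for strong convergence to the minimum-norm solution of every consistent problem with directed, demiclosed operators. For example, with constant $\beta<1$, the steps $\tau_n=4-2\beta+c\sqrt{\alpha_n}$, $c\ge0$, always work if and only if $c<(1-\beta)\sqrt{16-8\beta}$. For constant parameters we also find the exact regions in which convergence is guaranteed for metric projections: $\beta\tau<2$ with one set in the range space, and $\tau+2\beta\le4$, $(\tau,\beta)\ne(2,1)$, with two or more.

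## 1 Introduction

Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces and let $A:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator. Given closed convex sets $C$ and $Q$, the split feasibility problem (SFP) [1] asks for a point $\hat x$ with

$$\hat x\in C,\qquad A\hat x\in Q.\tag{1}$$

In the multiple-set problem (MSFP) [2], the two sets are intersections of closed convex sets $C_1,\dots,C_p$ and $Q_1,\dots,Q_p$. In the split common fixed point problem (SCFP) [3], $C_i$ and $Q_i$ are the fixed point sets of operators $U_i$ and $T_i$. The basic method for (1) is Byrne's CQ algorithm [4],

$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),\qquad 0<\lambda\|A\|^2<2.\tag{2}$$

To obtain strong convergence, Wang and Xu [5] inserted Eicke's damping factor [6] into (2), and Dang and Gao [7] added a relaxation step. Cui, Su and Wang [8] extended both schemes to the SCFP in the cyclic form

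$$x_{n+1}=(1-\beta_n)x_n+\beta_nU_{[n]}\big[(1-\alpha_n)\big(x_n-\lambda_nA^*(I-T_{[n]})Ax_n\big)\big].\tag{3}$$

For directed, demiclosed operators, they proved strong convergence to the minimum-norm solution if $\liminf\beta_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and the numbers $\tau_n:=\lambda_n\|A\|^2$ lie in a compact subset of $(0,2)$.

It has since become known that under-relaxation permits longer steps. For forward-backward splitting, the open region $\tau+2\beta<4$ appears in work of Latafat and Patrinos [9], Giselsson and Moursi [10], and Bartz, Dao and Phan [11]. Cegielski's theorem on products of relaxed cutters [12] gives the same region for directed operators, and we claim no novelty for it. Huang, Ryu and Yin [13] proved the optimality of composition constants for averaged operators by studying products of discs in the plane. Such one-step constants need not decide convergence, however. For one set $C$ and one set $Q$, Salzo's results [14] give weak convergence of the undamped relaxed iteration in the larger region $\beta\tau<2$. Thresholds at the opposite end, where the step-sizes of a related split iteration tend to zero, are studied in [15].

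Our aim is to find the exact limits for (3). For $\tau>0$, $0<\beta\le1$ and $0\le r\le\tau$, put

$$\begin{aligned}\varphi_{\tau,\beta}(r)&=\tfrac12\sqrt{(2-\beta)^2-\beta(4-2\beta-\beta\tau)r}+\tfrac\beta2\sqrt{1+(\tau-2)r},\\ \rho(\tau,\beta)&=\max_{0\le r\le\tau}\varphi_{\tau,\beta}(r).\end{aligned}\tag{4}$$

Keep the above assumptions on $\alpha_n$ and $\beta_n$. Let $\tau_n$ range over any compact subset of $(0,\infty)$, with $(\tau_n,\beta_n)$ not clustering at $(2,1)$. Theorem 1 shows that (3) converges strongly to the minimum-norm solution of every consistent problem in the class of [8] if and only if there are $\kappa\in[0,1)$ and $K\ge0$ such that

$$\sum_{j=m}^{n-1}\log\rho(\tau_j,\beta_j)\le K+\kappa\sum_{j=m}^{n-1}\alpha_j\beta_j\qquad\text{for all }m<n.\tag{5}$$

This condition admits the boundary of the known region when $\beta<1$. It also admits some sequences that lie entirely outside that region, and some that take a long step infinitely often.

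We then treat constant parameters and metric projections. With a single set $Q$, strong convergence holds whenever $\beta\tau<2$, for any finite family of directed, demiclosed operators $U_i$. With two sets $Q_i$ this is false: for every pair with $\tau+2\beta>4$, we construct a consistent planar MSFP with an unbounded orbit.

## 2 Preliminaries and notation

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The index $[n]\in\{1,\dots,p\}$ is congruent to $n$ modulo $p$, and $t_+=\max\{t,0\}$.

**Definition 1** An operator $T$ with $\operatorname{Fix}(T)\ne\emptyset$ is *directed* if $\langle x-Tx,Tx-z\rangle\ge0$ for all $x$ and all $z\in\operatorname{Fix}(T)$. For brevity, we call $T$ *demiclosed* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

Metric projections have both properties, and a directed operator has a closed convex fixed point set [16]. Expanding squares shows that the defining inequality is equivalent to each of

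$$\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2,\tag{6}$$

$$\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2,\tag{7}$$

$$\big\|Tx-z-\tfrac12(x-z)\big\|\le\tfrac12\|x-z\|.\tag{8}$$

The radicands in (4) are affine in $r$ and positive at $r=0$. At $r=\tau$ they equal $(2-\beta-\beta\tau)^2$ and $(1-\tau)^2$. Thus $\varphi=\varphi_{\tau,\beta}$ is well defined and concave, with $\varphi(0)=1$. The function $\rho$ is continuous and $\rho\ge1$.

**Lemma 1**

(a) *If $\tau+2\beta\le4$, then $\rho=1$. If also $(\tau,\beta)\ne(2,1)$, then $\varphi(r)<1$ for $r>0$.*

(b) *If $\tau+2\beta>4$, then $\varphi(r)>1$ for all small $r>0$.*

(c) *We have $\rho(\tau,1)=\tau-1$ for $\tau\ge2$. If $4-2\beta<\tau<2/\beta$, then*

$$\rho(\tau,\beta)^2=1+\frac{\beta(\tau+2\beta-4)^2}{(\tau-2)(4-2\beta-\beta\tau)}.\tag{9}$$

*Proof* Parts (a) and (b) follow from

$$\varphi'(0)=\frac{\beta(\tau+2\beta-4)}{2(2-\beta)}$$

and concavity, which is strict when $\tau\ne2$. If $\beta=1$, then $\varphi(r)=\sqrt{1+(\tau-2)r}$, which gives the first claim in (c).

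For (9), put $B=\beta(4-2\beta-\beta\tau)>0$ and $D=\beta^2(\tau-2)>0$. Then $2\varphi=\sqrt X+\sqrt Y$, where $X=(2-\beta)^2-Br$ and $Y=\beta^2+Dr$. Since $\varphi'(0)>0$ and $\varphi(\tau)=\max\{1-\beta,\beta\tau-1\}<1$, the maximum is interior. There $\sqrt X/B=\sqrt Y/D$, so

$$4\rho^2=(B+D)\Big(\frac XB+\frac YD\Big)=4\beta(1-\beta)\Big(\frac{(2-\beta)^2}{B}+\frac{\beta^2}{D}\Big).$$

This simplifies to (9). □

The next lemma describes an extremal step. The planar geometry behind it is that of [13].

**Lemma 2** *Let $e\ne0$, let $f\perp e$ be a unit vector, and let $0<r<\tau$. Put*

$$v=(1-r)e+\sqrt{r(\tau-r)}\,\|e\|f,\qquad t=e-\frac{e-v}{\tau}.$$

*Then $t\notin\{0,e\}$, $\langle t,e-t\rangle=0$, $\|v\|^2=(1+(\tau-2)r)\|e\|^2$, and*

$$\big\|(1-\beta)e+\tfrac\beta2v\big\|+\tfrac\beta2\|v\|=\varphi_{\tau,\beta}(r)\|e\|.$$

*Proof* The vector $t$ has a nonzero component along $f$. The vector $g=e-v$ satisfies $\langle g,e\rangle=r\|e\|^2$ and $\|g\|^2=\tau r\|e\|^2$. The identities follow by expanding $\langle e-g/\tau,g\rangle$, $\|e-g\|^2$ and $\|(2-\beta)e-\beta g\|^2$. □

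We shall need to realize prescribed steps by a single operator.

**Lemma 3** *Let $w_1,w_2,\dots$ be distinct nonzero vectors in $\mathcal H$ with $w_n/\|w_n\|\rightharpoonup0$. Let $t_n\ne w_n$ satisfy $\langle t_n,w_n-t_n\rangle\ge0$. Then there is a continuous, directed, demiclosed operator $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}(T)=\{0\}$ and $Tw_n=t_n$ for all $n$.*

*Proof* Every bounded subsequence of $\{w_n\}$ is weakly null, so $\{w_n\}$ has no nonzero strong cluster point. Choose disjoint closed balls $B_n\not\ni0$ with centers $w_n$ and radii $\delta_n\to0$. They form a locally finite family in $\mathcal H\setminus\{0\}$.

Put $M_nx=\langle x,t_n\rangle t_n/\langle w_n,t_n\rangle$, or $M_n=0$ if $t_n=0$. Then $M_nw_n=t_n$, and $M_n$ is an orthogonal projection multiplied by a number in $[0,1]$. Define

$$Tx=\big(1-\|x-w_n\|/\delta_n\big)M_nx\quad\text{for }x\in B_n,$$

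and $Tx=0$ outside these balls. Then $\langle Tx,x-Tx\rangle\ge0$ and $\|Tx\|\le\|x\|$. The last inequality is strict unless $x\in\{0,w_1,w_2,\dots\}$. Hence $T$ is continuous and directed, with $\operatorname{Fix}(T)=\{0\}$.

Let $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$. After passing to a subsequence, one of three cases occurs. If all $x_k$ lie outside the balls, then $x_k\to0$. If they lie in one ball, then $Tx_k$ lies in a fixed line, so $x_k\to x$ and $Tx=x$ by continuity. If $x_k\in B_{n_k}$ with $n_k\to\infty$, then $\{w_{n_k}\}$ is bounded, hence weakly null, and $x=0$. □

The last lemma of this section replaces the recursion lemma of Xu [17] used in [8]. It allows factors greater than one.

**Lemma 4** *Let $a_n\in(0,1)$, $a_n\to0$, $\sum a_n=\infty$, and write $\sigma_{m,n}=\sum_{j=m}^{n-1}a_j$. Let $\zeta_n,q_n,b_n\ge0$, with $\{b_n\}$ bounded. Suppose that, for some $K,\delta>0$,*

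$$\zeta_{n+1}\le q_n\zeta_n+a_nb_n,\qquad \prod_{j=m}^{n-1}q_j\le K\exp(-\delta\sigma_{m,n})\quad(m\le n).$$

*Then $\{\zeta_n\}$ is bounded. Moreover, $\zeta_n\to0$ if there are numbers $\Delta_n\ge0$ such that*

(a) *$\sum_{j=m}^{n-1}\Delta_j\le K'(1+\sigma_{m,n})$ for some $K'$ and all $m<n$;*

(b) *$b_n\to0$ along every subsequence along which $\Delta_n\to0$.*

*Proof* For $n>N$, iteration gives

$$\zeta_n\le K\exp(-\delta\sigma_{N,n})\zeta_N+K\sum_{k=N}^{n-1}a_kb_k\exp(-\delta\sigma_{k+1,n}).$$

Group the indices $k$ by the integer part of $\sigma_{k+1,n}$. Each group is an interval on which $\sum a_k\le2$. Summing a geometric series proves boundedness.

Under (a), each group also has $\sum\Delta_k\le3K'$. Fix $\varepsilon>0$. By (b) and the boundedness of $\{b_k\}$, there is $K_\varepsilon$ with $b_k\le\varepsilon+K_\varepsilon\Delta_k$ for large $k$. As $a_k\to0$, we can choose $N$ so that $a_kb_k\le\varepsilon(a_k+\Delta_k)$ for $k\ge N$. Therefore

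$$\limsup_{n\to\infty}\zeta_n\le\frac{K(2+3K')}{1-\exp(-\delta)}\,\varepsilon.$$

Letting $\varepsilon\to0$ finishes the proof. □

## 3 The step-size criterion and its proof

We work with the class of problems studied in [8].

**Problem 1** Given directed, demiclosed operators $U_1,\dots,U_p$ on $\mathcal H$ and $T_1,\dots,T_p$ on $\mathcal K$, find a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i):\ Ax\in\bigcap_{i=1}^p\operatorname{Fix}(T_i)\Big\}.$$

The problem is *consistent* if $\Omega\ne\emptyset$. We prescribe $\alpha_n\in(0,1)$, $\beta_n\in(0,1]$ and $\tau_n>0$, and run (3) with $\lambda_n=\tau_n/\|A\|^2$. Thus

$$V_n=I-\lambda_nA^*(I-T_{[n]})A,\qquad y_n=(1-\alpha_n)V_nx_n,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nU_{[n]}y_n.$$

We abbreviate $a_n=\alpha_n\beta_n$, $\varphi_n=\varphi_{\tau_n,\beta_n}$ and $\rho_n=\rho(\tau_n,\beta_n)$.

**Theorem 1** *Fix $p\ge1$ and parameter sequences such that*

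(i) *$\liminf\beta_n>0$;*

(ii) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(iii) *$0<\inf\tau_n\le\sup\tau_n<\infty$, and no subsequence of $(\tau_n,\beta_n)$ tends to $(2,1)$.*

*If (5) holds for some $\kappa\in[0,1)$ and $K\ge0$, then for every consistent instance of Problem 1 and every $x_1$, the sequence (3) converges strongly to $P_\Omega(0)$.*

*Otherwise, there is an instance with $\mathcal H=\mathcal K=\ell_2$, $A=I$, continuous operators and exactly one solution, for which some sequence (3) has no strong limit.*

We first record two compactness facts. The second is the demiclosedness argument of [8], applied to a whole cycle.

**Lemma 5** *Assume* (i)–(iii).

(a) *Let $r_n\in[0,\tau_n]$. Along any subsequence on which $\rho_n\to1$ and $\liminf\varphi_n(r_n)\ge1$, we have $r_n\to0$.*

(b) *Let $\Omega\ne\emptyset$, let $z=P_\Omega(0)$, and let $\{x_n\}$ be a bounded sequence generated by (3). Suppose that $n_k\to\infty$ and that, for each $l=0,\dots,p-1$,*

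$$(I-T_{[n]})Ax_n\to0,\qquad (I-U_{[n]})y_n\to0\qquad\text{along }n=n_k+l.$$

*Then $\liminf_k\langle z,x_{n_k}-z\rangle\ge0$.*

*Proof* (a) Every cluster point $(\tau,\beta,r)$ of the subsequence satisfies $\rho(\tau,\beta)=1$, $\varphi_{\tau,\beta}(r)\ge1$ and $(\tau,\beta)\ne(2,1)$. Lemma 1 gives $r=0$.

(b) Along $n=n_k+l$ we have $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$. Every index occurs among $[n_k],\dots,[n_k+p-1]$. By demiclosedness and the weak continuity of $A$, every weak cluster point $x$ of $\{x_{n_k}\}$ therefore lies in $\Omega$. It satisfies $\langle z,x-z\rangle\ge0$ because $z=P_\Omega(0)$. □

*Proof of Theorem 1: sufficiency* Let $z=P_\Omega(0)$, $e_n=x_n-z$ and $g_n=x_n-V_nx_n$. Put

$$r_n=\lambda_n\|(I-T_{[n]})Ax_n\|^2/\|e_n\|^2,$$

with $r_n=0$ if $e_n=0$. By (6),

$$\langle g_n,e_n\rangle\ge r_n\|e_n\|^2,\qquad\|g_n\|^2\le\tau_nr_n\|e_n\|^2.\tag{10}$$

In particular, $r_n\le\tau_n$.

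We begin with boundedness. The function

$$G_n(v)=\big\|(1-\beta_n)e_n+\tfrac{\beta_n}2v\big\|+\tfrac{\beta_n}2\|v\|$$

is convex and $\beta_n$-Lipschitz. Expanding squares and using (10) gives $G_n(e_n-g_n)\le\varphi_n(r_n)\|e_n\|$. Set $v_n=(1-\alpha_n)(e_n-g_n)$ and $q_n=\rho_n(1-a_n)$. By convexity and $\rho_n\ge1$,

$$G_n(v_n)\le\big[(1-\alpha_n)\varphi_n(r_n)+\alpha_n(1-\beta_n)\big]\|e_n\|\le q_n\|e_n\|.\tag{11}$$

Since $y_n-z=v_n-\alpha_nz$, inequality (8) for $U_{[n]}$ yields

$$\|e_{n+1}\|\le G_n(v_n-\alpha_nz)\le G_n(v_n)+a_n\|z\|\le q_n\|e_n\|+a_n\|z\|.\tag{12}$$

Condition (5) gives $\prod_{j=m}^{n-1}q_j\le\exp(K-(1-\kappa)\sigma_{m,n})$. Hence $\{e_n\}$ is bounded by Lemma 4.

To prove convergence, we apply Lemma 4 to $\zeta_n=\|e_n\|^2$, with factors $q_n^2$ and

$$b_n=\frac{(\|e_{n+1}\|^2-q_n^2\|e_n\|^2)_+}{a_n},\qquad\Delta_n=\sum_{j=n}^{n+p-1}\Big(\log\rho_j+\big|\|e_{j+1}\|-\|e_j\|\big|\Big).$$

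By (12),

$$b_n\le2q_n\|e_n\|\|z\|+a_n\|z\|^2,\tag{13}$$

so $\{b_n\}$ is bounded. As $\{\rho_n\}$ is bounded, (12) also gives

$$(\|e_{j+1}\|-\|e_j\|)_+=O(\log\rho_j+a_j).$$

The variation of $\|e_j\|$ on an interval is at most twice the sum of its increases plus $\sup_j\|e_j\|$. Together with (5), this proves hypothesis (a) of Lemma 4.

For hypothesis (b), let $\Delta_{n_k}\to0$. It suffices to treat subsequences on which $\|e_{n_k}\|$ has a limit $R$. If $R=0$, then $b_{n_k}\to0$ by (13).

Let $R>0$ and $0\le l<p$. Along $n=n_k+l$ we have $\rho_n\to1$, and both $\|e_n\|$ and $\|e_{n+1}\|$ tend to $R$. By (11) and (12), $\liminf\varphi_n(r_n)\ge1$, so Lemma 5(a) gives $r_n\to0$. Thus $(I-T_{[n]})Ax_n\to0$, $g_n\to0$ and $y_n-x_n\to0$. By (7) and convexity,

$$\beta_n\|(I-U_{[n]})y_n\|^2\le(1-\beta_n)\|e_n\|^2+\beta_n\|y_n-z\|^2-\|e_{n+1}\|^2\to0.$$

Lemma 5(b) now shows that $\liminf_k\langle z,e_{n_k}\rangle\ge0$.

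Along $n=n_k$, the two vectors whose norms occur in $G_n(v_n)$ are $(1-\beta_n/2)e_n+o(1)$ and $e_n+o(1)$. Apply to each the inequality

$$\|w-tz\|\le\|w\|+\frac{t^2\|z\|^2-2t\langle w,z\rangle}{2\|w\|},$$

with $t=a_n/2$ and $t=\alpha_n$, respectively. This gives $G_n(v_n-\alpha_nz)\le G_n(v_n)+o(\alpha_n)$. Hence $\|e_{n+1}\|\le q_n\|e_n\|+o(a_n)$, and $b_{n_k}\to0$. Lemma 4 yields $e_n\to0$. □

*Proof of Theorem 1: necessity* Suppose that (5) fails for all $\kappa\in[0,1)$ and $K\ge0$. We use nearly extremal steps while keeping the error at a slightly acute angle to the direction in which the damping pulls. This small gain from the damping is what settles the borderline cases.

*Step 1: reduction.* Let $u,f_0,f_1,\dots$ be an orthonormal basis of $\ell_2$. We shall construct vectors with

$$v_n=(1-\alpha_n)\big(e_n-\tau_n(e_n-t_n)\big)+\alpha_nu,\qquad e_{n+1}=(1-\beta_n)e_n+\beta_ns_n,\tag{14}$$

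such that $\|e_n\|\ge1$ infinitely often, and such that Lemma 3 applies to both $(e_n,t_n)$ and $(v_n,s_n)$.

Let $T$ and $U$ be the operators that the lemma then provides. Put $T_ix=T(x+u)-u$ and $U_ix=U(x+u)-u$ for all $i$. Then $\Omega=\{-u\}$, and $x_n=e_n-u$ satisfies (3). This sequence has no strong limit, since $e_n/\|e_n\|\rightharpoonup0$ and $\|e_n\|\ge1$ infinitely often.

*Step 2: auxiliary numbers.* Let $r_n^*$ maximize $\varphi_n$, and put

$$\varepsilon_n=\frac{\alpha_n(\sqrt{r_n^*}+\sqrt{\alpha_n})}{a_n+\rho_n-1}.$$

Then $\varepsilon_n\to0$. Indeed, along subsequences with $\rho_n\to1$ this follows from Lemma 5(a). Along subsequences with $\rho_n-1$ bounded away from zero, it follows from $\alpha_n\to0$.

Choose a nonincreasing sequence $\theta_n\to0$ with $\alpha_n\le\theta_n^8$ and $\varepsilon_n\le\theta_n^3$. Put $\bar r=\frac14\min\{1,\inf_j\tau_j\}$. We start the construction at a large index $N$. Below, positive constants $c$ and the constants in $O(\cdot)$ depend only on the parameter sequences, and not on $n$ or $N$.

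*Step 3: the inductive step.* For $n\ge N$ we maintain

$$e_n=R_n\Big(\eta_nu+\sqrt{1-\eta_n^2}\,h_n\Big),\qquad\theta_n\le\eta_n\le\theta_N,\qquad R_n\ge\eta_n/2,\tag{15}$$

where $h_n$ is a unit vector in the span of $f_0,\dots,f_{n-1}$. Initially $R_N=1$, $\eta_N=\theta_N$ and $h_N=f_0$. Dropping the subscript $n$ where no confusion arises, we distinguish two kinds of step.

- *Growth step*, if $R<1$: put $r=\max\{(1-\eta/8)r^*,\alpha^{3/2}\}$ and $\eta_{n+1}=\eta$.
- *Turning step*, if $R\ge1$: put $r=\bar r$ and $\eta_{n+1}=\theta_n$.

Write $\omega=\sqrt{r(\tau-r)}$. For large $N$, both kinds satisfy $r\ge\alpha^{3/2}$ and $\tau-r\ge c\eta$. Since $\alpha=\alpha^{1/4}\alpha^{3/4}\le\eta^2\sqrt r$ and $R\ge\eta/2$, we obtain

$$\omega\ge c\sqrt{\eta r},\qquad\alpha(1+R)=O(\eta R\sqrt r),\qquad0\le\eta-\eta_{n+1}=O(\eta\sqrt r).\tag{16}$$

For $|\xi|\le\frac12$, consider the unit vector

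$$f(\xi)=\xi\big(\sqrt{1-\eta^2}\,u-\eta h\big)+\sqrt{1-\xi^2}\,f_n,$$

which is orthogonal to $e$. Put

$$\tilde v=(1-r)e+R\omega f(\xi),\qquad v=(1-\alpha)\tilde v+\alpha u,\qquad w=(1-\beta)e+\tfrac\beta2v.$$

Both $r$ and $\omega$ are $O(\sqrt r)$, and $v=\tilde v+O(\eta R\sqrt r)$ by (16). Hence $\|w\|=(1-\beta/2)R+O(R\sqrt r)$, and

$$\langle w,u\rangle-\eta_{n+1}\|w\|=\tfrac\beta2R\omega\xi\sqrt{1-\eta^2}+O(\eta R\sqrt r).$$

Because $\omega\ge c\sqrt{\eta r}$ and $\eta\le\theta_N$, this expression has opposite signs at $\xi=\pm\frac12$ when $N$ is large. Fix $\xi$ at which it vanishes.

The vectors $v$ and $w$ have positive $f_n$-coordinates. Define

$$t_n=e-\frac{e-\tilde v}\tau,\qquad v_n=v,\qquad s_n=\frac v2+\frac{(1-\alpha^2)\|v\|}{2}\frac{w}{\|w\|}.$$

Lemma 2 gives $t_n\ne e_n$ and $\langle t_n,e_n-t_n\rangle=0$. Also $\|s_n-v/2\|<\|v\|/2$, so $s_n\ne v_n$ and $\langle s_n,v_n-s_n\rangle>0$.

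The vector $e_{n+1}$ in (14) is a positive multiple of $w$. It therefore has the form in (15), with $h_{n+1}\in\operatorname{span}\{h_n,f_n\}$ and

$$R_{n+1}=\|w\|+\tfrac\beta2(1-\alpha^2)\|v\|.\tag{17}$$

It remains to bound $R_{n+1}$ from below. If $r>\frac14$, then $r^*>0$, and so $\tau>2$ by Lemma 1(a). Thus in all cases $\|\tilde v\|^2=(1+(\tau-2)r)R^2\ge R^2/2$. For large $N$ this gives

$$\|v\|\ge R/2,\qquad\|v\|+\|w\|=O(R).\tag{18}$$

After a turning step, (17) and (18) imply $R_{n+1}\ge c\ge\eta_{n+1}/2$.

*Step 4: the gain in a growth step.* The functions $\varphi_n$ are concave, and they are uniformly Lipschitz on $[0,\bar r]$. Hence

$$\varphi_n(r)\ge1+(1-\eta/8)(\rho-1)-O(\alpha^{3/2}).$$

Put $\tilde w=(1-\beta)e+\frac\beta2\tilde v$. Both $\tilde v/\|\tilde v\|$ and $\tilde w/\|\tilde w\|$ equal $e/R+O(\sqrt r)$. Using Lemma 2, the subgradient inequality for the norm, and $R<1$, we get

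$$\begin{aligned}\|w\|+\tfrac\beta2\|v\|&\ge\varphi_n(r)R+\frac a2\Big\langle u-\tilde v,\frac{\tilde w}{\|\tilde w\|}+\frac{\tilde v}{\|\tilde v\|}\Big\rangle\\&\ge\varphi_n(r)R+a(\eta-R)-O(\alpha\sqrt r).\end{aligned}$$

The errors in these two estimates, together with the $O(\alpha^2)$ loss in (17), are

$$O\big(\varepsilon_n(a+\rho-1)\big)=O\big(\eta^2R(a+\rho-1)\big).$$

For large $N$, their sum is at most $\frac\eta8R(a+\rho-1)$. Using $R<1$ again, we conclude that

$$R_{n+1}\ge R\big[1+(1-\eta/4)(\rho-1)-a\big]+\tfrac78a\eta.\tag{19}$$

In particular, $R_{n+1}\ge(1-a)R+a\eta/2\ge\eta/2$. This completes the induction.

*Step 5: there are infinitely many turning steps.* In a growth step, (19) and Bernoulli's inequality give

$$R_{n+1}/R_n\ge\rho^{1-\eta/4}\big(1-(1-\tfrac78\eta)a\big).$$

Since $a\le\eta^8$ and $\log(1-t)\ge-t-t^2$ for $0\le t\le\frac12$, it follows that

$$\log(R_{n+1}/R_n)\ge(1-\eta/4)\log\rho_n-(1-\eta/2)a_n.$$

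Suppose that all steps from some index on are growth steps. From that index on, $\eta$ is constant and $\eta/2\le R_n<1$. Summation gives

$$(1-\eta/4)\sum_{j=m}^{n-1}\log\rho_j\le\log(2/\eta)+(1-\eta/2)\sum_{j=m}^{n-1}a_j$$

for all large $m$ and all $n>m$. After enlarging the constant to absorb the initial indices, this is (5) with $\kappa=(1-\eta/2)/(1-\eta/4)<1$, a contradiction. Hence $R_n\ge1$ infinitely often, and consequently $\eta_n\to0$.

*Step 6: the remaining hypotheses of Lemma 3.* In a turning step we have $\langle w,f_n\rangle\ge cR$, so (18) gives $\langle h_{n+1},f_n\rangle\ge c$. For $n>j$,

$$\langle h_{n+1},f_j\rangle=\langle h_{n+1},h_n\rangle\langle h_n,f_j\rangle.$$

The first factor on the right has modulus at most $1$, and at most $\sqrt{1-c^2}$ in a turning step. Thus $h_n\rightharpoonup0$, and so $e_n/R_n\rightharpoonup0$.

Next, $v_n=\frac2{\beta_n}(w-(1-\beta_n)e_n)$, where $w=\|w\|e_{n+1}/R_{n+1}$. By (18), $v_n/\|v_n\|\rightharpoonup0$ as well. For $n\ge N$, the last nonzero coordinate of both $e_{n+1}$ and $v_n$ is the $f_n$-coordinate. So neither sequence repeats a value.

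Finally, we extend the construction backwards through $n=N-1,\dots,1$, inside the span of $u$ and $f_0$. Take $t_n=(1-\bar r/\tau_n)e_n$ and $s_n=\gamma_nv_n$ with $0<\gamma_n<1$. Then (14) reads

$$e_{n+1}=k_ne_n+a_n\gamma_nu,\qquad k_n=1-\beta_n+\beta_n\gamma_n(1-\alpha_n)(1-\bar r)\in(0,1),$$

which determines $e_n$. The $f_0$-coordinates of $e_1,\dots,e_N$ are positive and strictly decreasing. For fixed $e_{n+1}$, the $f_0$-coordinate of $v_n$ is a positive, strictly monotone function of $\gamma_n$. We can therefore choose $\gamma_n$ so that $v_n$ differs from $v_{n+1},\dots,v_{N-1}$. All requirements of Step 1 now hold. □

Two special cases show how much extra step length the damping allows. Here *always converges* means that (3) converges strongly to $P_\Omega(0)$ for every consistent instance of Problem 1 and every $x_1$.

**Corollary 2**

(a) *Assume* (ii). *Let $\beta_n=\beta\in(0,1)$ and $\tau_n=4-2\beta+c\sqrt{\alpha_n}$, where $c\ge0$. The method always converges if and only if*

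$$c<(1-\beta)\sqrt{16-8\beta}.$$

(b) *Let $\beta_n=1$ and $\alpha_n=1/(n+1)$. Let $\tau_n=\tau>2$ when $n$ is a power of $2$, and $\tau_n=1$ otherwise. The method always converges if and only if $\tau<3$.*

*Proof* (a) By Lemma 1,

$$\frac{\log\rho_n}{a_n}\to\frac{c^2}{8(1-\beta)^2(2-\beta)}.$$

Since $\sum a_n=\infty$, condition (5) holds exactly when this limit is less than $1$.

(b) Uniformly in $m<n$, we have $\sigma_{m,n}=\log(n/m)+O(1)$ and

$$\sum_{j=m}^{n-1}\log\rho_j=\frac{\log(\tau-1)}{\log2}\log\frac nm+O(1).$$

So (5) holds exactly when $\tau-1<2$. □

## 4 Some applications

From now on $\beta_n=\beta\in(0,1]$ and $\lambda_n=\lambda>0$ are constant, and $\tau=\lambda\|A\|^2$. We ask whether metric projections permit longer steps than general directed operators. The answer depends on the number of sets in $\mathcal K$.

**Problem 2** Solve Problem 1 when $T_1=\dots=T_p=P_Q$ for one nonempty closed convex set $Q$.

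The next proof uses a discrete version of the Lyapunov function of Antipin [18] and Bolte [19] for the continuous gradient projection method. The weight $1-\beta$ makes it work up to the exact bound, even when the operator $U_{[n]}$ changes at every step.

**Theorem 3** *Assume* (ii) *and $\beta\tau<2$. For every consistent instance of Problem 2 and every $x_1$, the sequence (3) converges strongly to $P_\Omega(0)$.*

*Proof* Let $z=P_\Omega(0)$ and put

$$e_n=x_n-z,\qquad w_n=(I-P_Q)Ax_n,\qquad g_n=\lambda A^*w_n,\qquad d_n=x_n-U_{[n]}y_n,$$

$$\Phi_n=\|e_n\|^2+(1-\beta)\lambda\|w_n\|^2,\qquad D_n=\|d_n\|^2+\|w_n\|^2.$$

Then $e_{n+1}=e_n-\beta d_n$. Since $P_QAx_n\in Q$, we also have $\|w_{n+1}\|\le\|w_n-\beta Ad_n\|$.

Directedness of $U_{[n]}$ gives $\langle d_n-g_n-\alpha_nV_nx_n,e_n-d_n\rangle\ge0$, and (6) gives $\langle g_n,e_n\rangle\ge\lambda\|w_n\|^2$. Hence

$$\langle d_n,e_n\rangle\ge\|d_n\|^2+\lambda\|w_n\|^2-\lambda\langle w_n,Ad_n\rangle+\alpha_n\langle V_nx_n,e_n-d_n\rangle.$$

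Expanding $\Phi_{n+1}$ and completing the square, we obtain

$$\begin{aligned}\Phi_{n+1}\le\Phi_n&-\beta(2-\beta)\Big(\|d_n\|^2-\frac{\beta\lambda}2\|Ad_n\|^2\Big)-2\beta\lambda\Big\|w_n-\frac\beta2Ad_n\Big\|^2\\&-2a_n\langle V_nx_n,e_n-d_n\rangle.\end{aligned}$$

Because $\beta\tau<2$, the two subtracted terms in the first line add up to at least $2cD_n$ for some $c>0$. Moreover, $V_nx_n=z+e_n-g_n$, and for some $M>0$,

$$2\langle e_n-g_n,e_n-d_n\rangle\ge\|e_n\|^2-\|g_n\|^2-\|d_n\|^2\ge\Phi_n-MD_n.$$

Thus, for large $n$,

$$\Phi_{n+1}\le(1-a_n)\Phi_n-cD_n+2a_n\langle z,d_n-e_n\rangle.\tag{20}$$

Since $2\langle z,d_n-e_n\rangle\le\frac12\Phi_n+D_n+3\|z\|^2$, we eventually have $\Phi_{n+1}\le(1-a_n/2)\Phi_n+3a_n\|z\|^2$. So $\{\Phi_n\}$, $\{x_n\}$ and $\{d_n\}$ are bounded.

Apply Lemma 4 to a tail of $\{\Phi_n\}$, with

$$q_n=1-a_n,\qquad b_n=2\langle z,d_n-e_n\rangle_+,\qquad\Delta_n=D_n+\dots+D_{n+p-1}.$$

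Hypothesis (a) follows by summing (20). Hypothesis (b) follows from Lemma 5(b), because $(I-U_{[n]})y_n=d_n-g_n-\alpha_nV_nx_n$. Therefore $\Phi_n\to0$. □

The bound in Theorem 3 is exact already on the real line. At equality we use oscillating damping, in the spirit of Suzuki's counterexample for Halpern's iteration [20].

**Example 1** Let $\mathcal H=\mathcal K=\mathbb R$, $A=I$, $C_i=\mathbb R$ and $Q_i=\{1\}$, and use the metric projections in (3). The error $e_n=x_n-1$ satisfies

$$e_{n+1}=(1-\beta\tau)e_n+a_n\big((\tau-1)e_n-1\big).$$

If $\beta\tau>2$ and all $\alpha_n$ are small enough, the distance between two orbits never decreases. So two distinct orbits cannot both converge to $1$.

If $\beta\tau=2$, take $\alpha_n=1/n$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. Put $\gamma_n=(2-\beta)\alpha_n\in(0,1)$ and $E_n=(-1)^n(\tau-1)e_n$. Then

$$E_{n+1}=(1-\gamma_n)E_n+(-1)^n\gamma_n.$$

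The series $\sum\gamma_n$ diverges, while its odd terms are summable. Hence $E_n\to1$, and $\{x_n\}$ diverges.

We turn to the MSFP, for which $U_i=P_{C_i}$ and $T_i=P_{Q_i}$. A second set in $\mathcal K$ removes the whole advantage found in Theorem 3.

**Theorem 4** *Let $p\ge2$ and $\tau+2\beta>4$. There is a consistent MSFP in $\mathbb R^2$, with $A=I$, one closed convex cone $C_1=\dots=C_p=C$, and subspaces $Q_i$, that has the following property. For every null sequence $\{\alpha_n\}\subset(0,1)$, some sequence (3) is unbounded.*

*Proof* If $\beta=1$, take $C=\mathbb R^2$ and $Q_i=\{0\}$. Then $x_{n+1}=(1-\alpha_n)(1-\tau)x_n$ with $\tau>2$, and every nonzero orbit is unbounded.

Let $\beta<1$ and identify $\mathbb R^2$ with $\mathbb C$. By Lemma 1(b), $\varphi(r)>1$ for small $r>0$. Take $v$ and $t$ from Lemma 2 with $e=1$ and $f=\mathrm i$. Put

$$w=1-\beta+\tfrac\beta2v,\qquad\hat w=w/|w|,\qquad\psi=\arg v,\qquad\chi=\arg w.$$

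Then $0<\chi<\psi<\pi$. The reflection $Jx=\hat w\bar x$ exchanges $1$ and $\hat w$. Define

$$C=\{0\}\cup\{x\ne0:|\arg x-\chi/2|\le\psi/2\},\qquad Q_1=\mathbb Rt,\qquad Q_2=JQ_1,$$

and $Q_i=\mathbb C$ for $i\ge3$. The cone $C$ is convex and $J$-invariant, and $1$ is an interior point of it.

Write $W_i=I-\tau(I-P_{Q_i})$. As $r\to0$, the cone $C$ shrinks to the positive real axis, and $Q_1,Q_2$ tend to the real axis. Fix $r$ so small that also

$$\langle W_ix,x\rangle>0\qquad\text{for all }x\in C\setminus\{0\}\text{ and all }i.\tag{21}$$

We first find an unbounded orbit that starts at a late index. We have $P_{Q_1}1=t$, so $W_11=v$. The point $v$ lies beyond the upper edge of $C$ by the angle $(\psi-\chi)/2\in(0,\pi/2)$. Near $v$, therefore, $P_C$ agrees with the orthogonal projection $P$ onto the line through that edge, and $Pv=\frac12(v+|v|\hat w)$. By Lemma 2, the linear map $S=(1-\beta)I+\beta PW_1$ satisfies $S1=\varphi(r)\hat w$.

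By (21), $PW_1$ has rank one and trace in $(0,1]$, so $0<\det S<1$. Thus $JS$ has the eigenvector $1$ with eigenvalue $\varphi(r)>1$. It has a second eigenvector $\ell$, whose eigenvalue has modulus less than $1$.

For large $k$, the $k$th cycle of $p$ steps acts on a fixed conic neighborhood of the positive real axis as a linear map $M_k$, and $M_k\to(JSJ)S=(JS)^2$. Choose $\delta>0$ so that this neighborhood contains

$$\Gamma=\{\xi+\xi'\ell:\ \xi,\xi'\in\mathbb R,\ \xi>0,\ |\xi'|\le\delta\xi\}.$$

For all large $k$, the map $M_k$ sends $\Gamma$ into itself and multiplies the coordinate $\xi$ by at least $\varphi(r)$. An orbit that equals $1$ at the start of a sufficiently late cycle is therefore unbounded.

It remains to reach this point from some $x_1$. For this we show that every step is surjective. Each step has the form $F_\gamma=(1-\beta)I+\gamma P_CW_i$ with $\gamma\ge0$. Suppose that $F_\gamma x=0$ with $x\ne0$. Then $s=P_CW_ix$ is nonzero and $x=-\mu s$ for some $\mu>0$. Since $C$ is a cone,

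$$|s|^2=\langle W_ix,s\rangle=-\mu\langle W_is,s\rangle,$$

which contradicts (21). Letting $\gamma$ decrease to $0$ now shows that the circle map $x\mapsto F_\gamma x/|F_\gamma x|$ is homotopic to the identity, hence onto. By positive homogeneity, $F_\gamma$ is onto. □

Call $(\tau,\beta)\in(0,\infty)\times(0,1]$ *admissible* for a class of problems if (3) converges strongly to $P_\Omega(0)$ for every consistent problem in the class, every $x_1$, and every $\{\alpha_n\}\subset(0,1)$ satisfying (ii).

**Corollary 5**

(a) *For Problem 1 with any fixed $p\ge1$, and for the MSFP with any fixed $p\ge2$, the admissible pairs are exactly those with $\tau+2\beta\le4$ and $(\tau,\beta)\ne(2,1)$.*

(b) *For Problem 2 with any fixed $p\ge1$, for the MSFP with $Q_1=\dots=Q_p$, and for the SFP, the admissible pairs are exactly those with $\beta\tau<2$.*

*Proof* In (a), the stated pairs have $\rho=1$, so they are admissible by Theorem 1. Pairs with $\tau+2\beta>4$ are excluded for the MSFP by Theorem 4. They have $\rho>1$, so (5) fails, and Theorem 1 excludes them for Problem 1. Example 1 excludes $(2,1)$. Part (b) follows from Theorem 3 and Example 1. □

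**Remark 1** Under the hypotheses of [8, Theorem 1], conditions (i)–(iii) hold after discarding finitely many steps, and $\rho_n=1$. That theorem is therefore contained in Theorem 1. The exclusion of $(2,1)$ in (iii) cannot be dropped: $\rho(2,1)=1$, yet Example 1 diverges there.

**Remark 2** The operators in the necessity part of Theorem 1 are continuous, but they need not be nonexpansive. We do not claim that (5) is necessary for variable step-sizes within the smaller class of metric projections. For that class, the exact results above concern constant parameters.
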